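# No Algorithm Locates the Parameter Threshold of Stabilized Sequential Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hager proved that stabilized sequential quadratic programming converges locally when its parameter is fixed and sufficiently small, even without strict complementarity. We ask how small the parameter must be. For a quadratic program with independent constraint gradients and the strong second-order sufficient condition, the answer under strict complementarity is classical: the convergent parameters form an interval determined by an eigenvalue problem. We show that the answer changes completely when strict complementarity alone is dropped. The iteration can fail at one isolated parameter value while converging for all smaller values and all slightly larger ones. Moreover, no algorithm approximates the first failing value to a prescribed tolerance from the rational data of the program. Both effects occur arbitrarily close to the classical bound, where the subproblems are still locally strongly convex.

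**Keywords:** stabilized SQP, method of multipliers, strict complementarity, linear convergence, penalty threshold, undecidability

## 1. Introduction

Consider the problem

$$\text{minimize } f(z)\quad\text{subject to } c(z)\le 0, \tag{1}$$

with Lagrangian $\mathcal L(z,\lambda)=f(z)+\lambda^Tc(z)$. Given $(z_k,\lambda_k)$ and $\rho>0$, Wright's stabilized sequential quadratic programming (SQP) method [13] takes $(z_{k+1},\lambda_{k+1})$ to be a local minimax of

$$\begin{aligned}\min_z\max_{\lambda\ge0}\ &\nabla f(z_k)(z-z_k)+\tfrac12(z-z_k)^T\nabla_z^2\mathcal L(z_k,\lambda_k)(z-z_k)\\&+\lambda^T\big(c(z_k)+\nabla c(z_k)(z-z_k)\big)-\tfrac\rho2\|\lambda-\lambda_k\|^2 .\end{aligned}\tag{2}$$

Hager [7] analyzed this iteration near a solution/multiplier pair $(z_*,\lambda_*)$ satisfying the strong second-order sufficient condition. He obtained quadratic convergence when $\rho$ is proportional to the error, and linear convergence when $\rho$ is fixed below an unspecified constant. An example led him to recommend erring toward large values of $\rho$. Later work weakened the hypotheses for fast convergence [5, 10], extended the problem class [8], and studied the primal rate [14]. All of this later work lets $\rho$ tend to zero.

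We ask how large a fixed $\rho$ may be. Call $\rho$ *admissible* if, for every neighborhood of $(z_*,\lambda_*)$, each sufficiently close starting guess generates iterates that stay in this neighborhood and converge to a solution/multiplier pair. Define the threshold

$$\sigma_*=\sup\{\sigma:\ \text{every }\rho\in(0,\sigma]\text{ is admissible}\}. \tag{3}$$

Is the admissible set an interval, and can $\sigma_*$ be found from the data?

It will be enough to study the quadratic programs

$$\text{minimize } \tfrac12z^TQz-e^TBz\quad\text{subject to } Az\le0,\quad Bz\le0, \tag{4}$$

where $Q$ is symmetric and $e$ is the vector of ones. We write $\lambda=(\mu,\pi)$ for the multipliers of the two groups of constraints, and we assume:

- (H1) The rows of $A$ and $B$, taken together, are linearly independent.
- (H2) $Q$ is positive definite on the null space of $B$.

Then $z_*=0$ is a strict local minimizer with the unique multiplier $\mu_*=0$, $\pi_*=e$. Condition (H2) is the second-order condition of [7], and the rows of $A$ are the constraints that violate strict complementarity. For (4), the iteration (2) coincides with the method of multipliers with penalty $1/\rho$, so our results apply to that method as well.

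As an example, take $Q=-1$ and $B=1$, with $A$ absent. The subproblem is locally strongly convex for $\rho<1$, and

$$\pi_{k+1}-1=-\frac{\rho}{1-\rho}\,(\pi_k-1).$$

Hence $\sigma_*=1/2$. This factor of two is typical. Whenever $A$ is absent, the error in $\pi$ is multiplied at each step by $I-B(\rho Q+B^TB)^{-1}B^T$, and $\rho$ is admissible exactly when

$$Q+\frac1{2\rho}B^TB\ \text{ is positive definite} \tag{5}$$

(see [1, Section 2.2]). Without strict complementarity, small parameters are still admissible [6, 7], and the factor of two reappears as a sufficient condition in the theory of hypomonotone proximal iterations [12].

We prove that just beyond (5), the admissible set can have an isolated hole, and that no algorithm can tell whether the hole is present. Consequently $\sigma_*$ cannot be approximated to a prescribed tolerance.

Our starting point is the undecidability theorem of Blondel, Bournez, Koiran and Tsitsiklis [2] for saturated linear systems, which rests on Hooper's theorem [9]. It does not apply directly, because the multiplier iteration is a gradient map. We overcome this by letting a few large variables act as a clock for many small ones. Clocks and separated scales were used by Orponen [11] to make symmetric networks simulate asymmetric ones. Computations have also been embedded in online gradient descent [3] and in the stationary points of quadratic programs [4]. Those results concern finite computations.

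Here we must control every starting point, for unbounded time, and for a whole interval of parameters. The last requirement is the delicate one. The simulation is exact only at one value of $\rho$, and an arbitrarily small error can make a terminating computation run forever. We therefore build a system that detects an incorrect value of $\rho$ and then decays faster than the error can act.

## 2. Convergence theory

Throughout, $\|\cdot\|$ is the Euclidean norm, and positive parts and minima of vectors are taken componentwise. As long as $\pi_{k+1}>0$, the first-order conditions for (2), applied to (4), are

$$\begin{gathered}Qz_{k+1}+A^T\mu_{k+1}+B^T(\pi_{k+1}-e)=0,\\ \mu_{k+1}=(\mu_k+Az_{k+1}/\rho)_+,\qquad \pi_{k+1}=\pi_k+Bz_{k+1}/\rho .\end{gathered}\tag{6}$$

Suppose that $Q+B^TB/\rho$ is positive definite. Then (6) is the optimality system of a strongly convex function of $z$, which agrees up to a constant with the objective of (2) near any solution having $\pi_{k+1}>0$. Thus (6) defines a Lipschitz continuous, positively homogeneous map $\Phi_\rho:\lambda_k-\lambda_*\mapsto\lambda_{k+1}-\lambda_*$, and $\|z_{k+1}\|$ is bounded by a multiple of $\|\lambda_k-\lambda_*\|$.

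If all orbits of $\Phi_\rho$ tend to zero, then compactness of the unit sphere and homogeneity give a uniform geometric rate, so $\rho$ is admissible. If some orbit does not tend to zero, its small multiples show that $\rho$ is not admissible. We may therefore work with (6) globally. The following standard estimate is included for completeness.

**Lemma 1.** *If (H1) and (5) hold, then $\rho$ is admissible.*

**Proof:** Multiplying the first equation in (6) by $z_{k+1}$ and using the other two gives $z_{k+1}^TQz_{k+1}=-\rho(\lambda_{k+1}-\lambda_*)^T(\lambda_{k+1}-\lambda_k)$. Hence

$$\begin{aligned}\rho\big(\|\lambda_k-\lambda_*\|^2-\|\lambda_{k+1}-\lambda_*\|^2\big)&=2z_{k+1}^TQz_{k+1}+\rho\|\lambda_{k+1}-\lambda_k\|^2\\&\ge 2z_{k+1}^T\Big(Q+\frac{B^TB}{2\rho}\Big)z_{k+1}.\end{aligned}$$

Thus $z_k\to0$, and (H1) and (6) give $\lambda_k\to\lambda_*$. $\square$

Let $\operatorname{sat}$ denote projection onto the cube $[-1,1]^s$. For a rational $s\times s$ matrix $S$, consider

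$$Y_{j+1}=\operatorname{sat}(SY_j). \tag{7}$$

The theorem of [2] states that no algorithm decides, given $S$, whether (7) is globally asymptotically stable. Such stability requires $S$ to have spectral radius less than one, which is a decidable condition. The question therefore remains undecidable for these matrices, and for them it asks whether every orbit of (7) tends to zero.

**Theorem 1.** *Fix $\varepsilon\in(0,1/4]$. There is an algorithm which, given a rational matrix $S$ with spectral radius less than one, produces rational matrices $Q,A,B$ and a rational $\omega>0$ with the following properties.*

- *(a) Conditions (H1) and (H2) hold, $Q+(\frac12+\varepsilon)B^TB$ is positive definite, and $\sigma_*\le1+\varepsilon$.*
- *(b) Every $\rho\in(0,1+\omega]$ other than $\rho=1$ is admissible.*
- *(c) The value $\rho=1$ is admissible if and only if every orbit of (7) tends to zero.*

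By (a), condition (5) holds for $\rho\le1/(1+2\varepsilon)$. So everything in Theorem 1 takes place within a factor $(1+\varepsilon)(1+2\varepsilon)$ of the classical bound.

**Corollary 1.** *Consider the programs (4) with rational data that satisfy (H1) and (H2) and have $\sigma_*<\infty$.*

- *(i) For some such program and some $\omega>0$, the only inadmissible parameter in $(0,1+\omega]$ is $\rho=1$.*
- *(ii) No algorithm, given such a program and a rational tolerance, approximates $\sigma_*$ to that absolute or relative tolerance. There is not even an algorithm that always achieves absolute error at most $1$.*

**Proof:** Some $S$ has an orbit that does not tend to zero, since otherwise the question in [2] would be decidable. This gives (i). In Theorem 1, we have $\sigma_*\ge1+\omega$ if all orbits of (7) tend to zero, and $\sigma_*=1$ otherwise. An approximation with tolerance $\omega/10$ would separate these cases. Finally, replacing $Q$ by $\omega Q/3$ multiplies $\sigma_*$ by $3/\omega$, so the two cases then differ by at least $3$. $\square$

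The number $\omega$ and the size of the program depend on $S$. We do not exclude approximation of $\sigma_*$ to a fixed relative error, and our results concern constant parameters only.

The proof of Theorem 1 uses two auxiliary systems. Fix a rational $\eta\in(0,\varepsilon/10]$, smaller than an absolute constant, and set

$$\mathcal I=[1-20\eta,\,1+\eta^4],\qquad t=1-\eta,\qquad K=\frac{1+2\eta}{t^3},\qquad k_0=\frac K{1+K}.$$

Note that $\frac12<k_0<\frac12+10\eta$. Define

$$\gamma(\rho)=\frac{\rho^4}{(1-(\rho-1)K)\,(1+(\rho-1)t)\,(1-(\rho-1)^2t^2)^2},\qquad \kappa(\rho)=\frac{1+(\rho-1)t}{1+(\rho-1)t/2}. \tag{8}$$

Then $\gamma(1)=\kappa(1)=1$, while $3\le\gamma'\le5$ and $\frac13\le\kappa'\le1$ on $\mathcal I$. Let $\Lambda_\rho$ be the identity matrix with the diagonal entry of index $2$ replaced by $\kappa(\rho)/2$.

The first auxiliary system carries the computation. Given a matrix $W$ and a vector $w>0$, a *clipped orbit* is a nonnegative sequence satisfying

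$$\xi_{j+1}=\gamma(\rho)\big(\Lambda_\rho W\min(\xi_j,b_jw)\big)_+ \tag{9}$$

for some scalars $b_j>0$. We write $\|\xi\|_w=\max_i|\xi_i|/w_i$. The next lemma is proved in the Appendix.

**Lemma 2.** *From $S$ one can compute a rational $n\times n$ matrix $W$ with $\|W\|\le1+\eta$, a rational vector $w>0$ with $w_1=1$, an integer $J$, and a rational $\omega_0>0$ such that:*

- *(N1) If $\rho\in\mathcal I$, $\rho\le1+\omega_0$ and $\rho\ne1$, then every clipped orbit satisfies $\|\xi_J\|_w\le(1-|\rho-1|)\|\xi_0\|_w$.*
- *(N2) If $\rho=1$ and all orbits of (7) tend to zero, then all clipped orbits tend to zero.*
- *(N3) If some orbit of (7) does not tend to zero, then there is a sequence with $\xi_{j+1}=(\Lambda_1W\xi_j)_+$, $0\le\xi_j\le w$, and $(\xi_j)_1=1$ for all $j$.*

The second auxiliary system is the clock. It is independent of $S$ and is constructed in Section 3.

**Lemma 3.** *There are rational numbers $h_1,h_2<\frac12+10\eta$ and finitely many rational linear forms $\ell$ on $\mathbf R^2$ such that the function*

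$$p(u)=-\tfrac12(h_1u_1^2+h_2u_2^2)+\tfrac12\sum_\ell\ell(u)_+^2 \tag{10}$$

*has the following properties, uniformly for $\rho\in\mathcal I$. Define $T=T_\rho$ by*

$$v=\nabla p(u)+u/\rho,\qquad T(v)=\nabla p(u), \tag{11}$$

*and put $v^1=(1,\eta)$, $v^2=T(v^1)$, $v^3=(1,-\eta)$, $v^4=T(v^3)$.*

- *(C1) $T(v^2)=\Gamma v^3$ and $T(v^4)=\Gamma v^1$, where $\Gamma=\Gamma(\rho)>0$ is smooth and strictly increasing, with $\Gamma(1)=1$. The vectors $u$ associated with $v^1,\dots,v^4$ have the sign patterns $(+,+)$, $(-,+)$, $(+,-)$, $(-,-)$.*
- *(C2) There are $g_1,g_2,\chi>0$ such that $T(v)=(-g_1v_1,g_2v_2)$ near $v^1$ and $v^3$, $T(v)=-\chi(v^Tv^3)v^3$ near $v^2$, and $T(v)=-\chi(v^Tv^1)v^1$ near $v^4$.*
- *(C3) Let $\mathcal R$ be the union of the closed rays through $v^1,\dots,v^4$. There is an integer $m>4$ such that every $v$ satisfies $T^{m-4}(v)\in\mathcal R$ or $\|T^m(v)\|\le\|v\|/2$.*

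We call the four rays *phases* 1 to 4.

The construction below has one further small rational parameter $\delta>0$. The generic constant $\beta$, and the constants in $O(\cdot)$, depend on $\eta$ and $S$ but not on $\delta$, on $\rho\in\mathcal I$, or on the iteration number. They are computable from $S$, because they arise by explicit estimates from the data and from finitely many constants in Lemma 3, which can be built into the algorithm. Each requirement that $\delta$ be small follows from one of the form $\beta\delta^{1/2}\le1$, so a suitable $\delta$ is computable. We then take $\omega=\min(\delta^7,\omega_0,\eta^4)$.

The proof of Theorem 1 has five parts. We construct the program, derive estimates valid at every point, and show that any orbit which does not decay locks onto the clock. We then identify the motion of a locked orbit and draw the conclusions.

**Part 1 (Construction).** Adjoin to $W$ a coordinate of index $0$, called the *sensor*. The enlarged matrix $\widehat W$ has a zero column of index $0$, and $(\widehat W\xi)_0=\eta\xi_1$. Thus $\|\widehat W\|\le1+2\eta$. Put $w_0=\eta/3$, and extend $\Lambda_\rho$ by a diagonal entry $1$.

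Every positive semidefinite rational matrix is a sum of matrices $aa^T$ with $a$ rational: take an $LDL^T$ factorization and write each pivot as a sum of rational squares. Hence there is a rational $n'\times(n+1)$ matrix $V$ with orthonormal columns whose first $n+1$ rows form $\widehat W/(1+2\eta)$. Let $V_0$ consist of the first $n+1$ columns of the identity of order $n'$. On vectors $d=(d',d'')\in\mathbf R^{n+1}\times\mathbf R^{n'}$, define

$$M_2=t\begin{pmatrix}0&V^T\\V&0\end{pmatrix},\quad M_3=t\begin{pmatrix}0&0\\0&V_0\Lambda_1V_0^T\end{pmatrix},\quad M_4=-t\begin{pmatrix}0&V_0^T\\V_0&0\end{pmatrix}.$$

With the four phases we associate the functions

$$\begin{aligned}p_1(u,d)&=-\frac{k_0}2\|d'\|^2+\frac{k_0}2\sum_{i=0}^n\Big[(-d_i')_+^2+(d_i'-\delta^2w_iu_1)_+^2\Big],\\ p_i(d)&=\tfrac12d^TM_i(I-M_i)^{-1}d,\qquad i=2,3,4.\end{aligned}\tag{12}$$

The Hessians of $p_2,p_3,p_4$ have no eigenvalue below $-t/(1+t)$, and $t/(1+t)<k_0$. Since $s^2=s_+^2+(-s)_+^2$, each function in (12) can be written

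$$p_i=-\frac{k_0}2\|d\|^2+\frac16\sum_{j=1}^N(L_{ij})_+^2,\qquad L_{ij}=a_{ij}^Td+\delta^2r_{ij}u_1 . \tag{13}$$

Here $N$, $a_{ij}$ and $r_{ij}$ are rational and independent of $\delta$, and $r_{ij}=0$ for $i\ne1$. Zero forms are added so that $N$ is the same in each phase.

We now make a list of linear forms. It contains the forms $\ell(u)$ in (10) and the form $\delta^3u_1$. In addition, for each pair $(i,j)$ we introduce two new variables $y',y''$ and the three forms

$$L_{ij}+y'+y'',\qquad-\delta s_1u_1+y',\qquad-\delta s_2u_2+y'', \tag{14}$$

where $(s_1,s_2)$ is the sign pattern of phase $i$. We call (14) a *switch* of phase $i$, and its first form the *main form*. Let $y$ collect the new variables, and let $\ell(u,d,y)$ be the vector of all forms in the list.

With one more variable $\zeta_j$ for each form, put $z=(u,d,y,\zeta)$ and

$$\begin{gathered}z^TQz=-h_1u_1^2-h_2u_2^2-N\delta^2\|u\|^2-k_0\|d\|^2+\|y\|^2+\frac{\|\zeta\|^2}{1-\delta^8},\\ Az=\delta^{-4}\big(\ell(u,d,y)-\zeta\big),\qquad Bz=-(u,d).\end{gathered}\tag{15}$$

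Each row of $A$ has its own variable $\zeta_j$, so (H1) holds. For small $\delta$, the matrix $Q+(\frac12+10\eta)B^TB$ is positive definite. This gives (H2) and the definiteness assertion in (a). By Lemma 1, every $\rho<1-20\eta$ is admissible. From now on, $\rho\in\mathcal I$.

Write $\pi-e=(v,x)$, where $v\in\mathbf R^2$ is the *clock* and $x=(x',x'')$ is the *register*. Mark the next iterate by a superscript $+$, and put

$$\nu=\delta^{-4}\mu^+,\qquad\theta=(\rho-1)\delta^8 .$$

Stationarity in $\zeta$ gives $\zeta=(1-\delta^8)\nu$. After this substitution, (6) becomes

$$(1+\theta)\nu=\big(\ell(u,d,y)+\rho\delta^4\mu\big)_+,\qquad y=-\sum_j\nu_j\nabla_y\ell_j, \tag{16}$$

$$v^+=v-u/\rho=-(h_1u_1,h_2u_2)-N\delta^2u+\sum_j\nu_j\nabla_u\ell_j, \tag{17}$$

$$x^+=x-d/\rho=-k_0d+\sum_j\nu_j\nabla_d\ell_j . \tag{18}$$

For one switch, denote the three components of $\nu$ by $\nu^0,\nu',\nu''$, and those of $\mu$ likewise. Eliminating $y'=-\nu^0-\nu'$ and $y''=-\nu^0-\nu''$ from (16) gives

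$$\begin{aligned}(3+\theta)\nu^0&=(L_{ij}+\rho\delta^4\mu^0-\nu'-\nu'')_+,\\(2+\theta)\nu'&=(-\delta s_1u_1+\rho\delta^4\mu'-\nu^0)_+,\\(2+\theta)\nu''&=(-\delta s_2u_2+\rho\delta^4\mu''-\nu^0)_+ .\end{aligned}\tag{19}$$

**Part 2 (Global estimates).** Let $D=\|x\|+\|\mu\|$. Equations (16)–(18) are the optimality conditions of a function of $(u,d,y)$ that is strongly convex with modulus at least $1/4$. Consequently,

$$\|u\|+\|d\|+\|y\|+\|\nu\|\le\beta(\|v\|+D). \tag{20}$$

Apart from the forms in (10), every form has $\nabla_u\ell_j=O(\delta)$. Hence (17) gives $v^+=\nabla p(u)+O(\delta(\|v\|+D))$. Since $u\mapsto\nabla p(u)+u/\rho$ has a Lipschitz inverse,

$$v^+=T(v)+O\big(\delta(\|v\|+D)\big). \tag{21}$$

We next show that there is a computable $q<1$, independent of $\delta$, such that

$$D^+\le qD+\beta\delta^2\|v\|. \tag{22}$$

Whatever $u$ is, some phase $i_0$ has $s_1u_1\ge0$ and $s_2u_2\ge0$. By (19), its switches have $\nu',\nu''=O(\delta^4D)$. Using (19) and (20), we can therefore choose numbers

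$$0\le\tilde\nu_{ij}\le\tfrac13(a_{ij}^Td)_+,$$

with equality on the right for $i=i_0$, which differ from the corresponding $\nu^0$ by $O(\delta^2(\|v\|+D))$. Put $\tilde x^+=-k_0d+\sum\tilde\nu_{ij}a_{ij}$ and $\tilde x=\tilde x^++d/\rho$. These vectors differ from $x^+$ and $x$ by $O(\delta^2(\|v\|+D))$.

All terms $\tilde\nu_{ij}a_{ij}^Td$ are nonnegative. Keeping only those with $i=i_0$, and noting that $p_1$ vanishes when $\delta=0$, we obtain from (12) and (13)

$$d^T\tilde x^+\ge-\frac t{1+t}\|d\|^2 .$$

It follows that

$$\|\tilde x\|^2-\|\tilde x^+\|^2\ge\frac1\rho\Big(\frac1\rho-\frac{2t}{1+t}\Big)\|d\|^2\ge\frac\eta4\|d\|^2 .$$

Also $\|\tilde x\|\le\beta\|d\|$, so $\|\tilde x^+\|\le q_0\|\tilde x\|$ for a computable $q_0<1$. Since $\mu^+=\delta^4\nu$, inequality (22) follows from (20), with $q=(1+q_0)/2$.

**Part 3 (Locking).** Choose $r\in(q,1)$ with $r^m\ge3/4$. In this part, subscripts on $v$ and $D$ denote time. Call time $k$ *locked* if $v_k\ne0$ and

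$$\operatorname{dist}(v_k,\mathcal R)\le\delta^{1/2}\|v_k\|,\qquad D_k\le\delta^{3/2}\|v_k\|. \tag{23}$$

We first show that locking persists, provided that

$$\Gamma^2\ge(q^4+r^4)/2. \tag{24}$$

Suppose that $k$ is locked. By (C1) and (C2), $T^4(v_k)$ lies in $\mathcal R$ and has norm $(\Gamma^2+O(\delta^{1/2}))\|v_k\|$. By (21) and (22),

$$v_{k+4}=T^4(v_k)+O(\delta\|v_k\|),\qquad D_{k+4}\le(q^4+\beta\delta^{1/2})\,\delta^{3/2}\|v_k\|.$$

So $k+4$ is locked. At the intermediate times, (23) holds with an extra factor $\beta$, the norms of $v$ are comparable, and the phases follow in cyclic order.

We now show that an orbit which does not tend to zero has a locked time, and that (24) then holds. If $\|v_k\|/r^k$ is bounded, the orbit tends to zero by (22). Otherwise, there are infinitely many $k$ with

$$\|v_j\|\le r^{j-k}\|v_k\|\quad\text{for all }j\le k,$$

and $\|v_k\|/r^k\to\infty$ along them. For a large such $k$, summing (22) gives

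$$D_j\le q^jD_0+\frac{\beta\delta^2}{r-q}\,r^{j-k}\|v_k\|=O(\delta^2\|v_k\|),\qquad k-m\le j\le k.$$

By (21), we have $v_{k-m+i}=T^i(v_{k-m})+O(\delta\|v_k\|)$ for $0\le i\le m$. The second alternative in (C3) would imply $\|v_k\|\le(\frac23+O(\delta))\|v_k\|$, which is impossible. Hence $T^{m-4}(v_{k-m})\in\mathcal R$, and $k$ is locked. Moreover,

$$\|v_k\|=\Gamma^2\|v_{k-4}\|+O(\delta\|v_k\|)\le(\Gamma^2r^{-4}+O(\delta))\|v_k\|,$$

which gives (24).

**Part 4 (Motion of a locked orbit).** Consider any step from a locked time onward, assuming (24). Both components of $u=\rho(v-v^+)$ have magnitude at least $\|v\|/\beta$, with the signs of the current phase. On the other hand, $d=\rho(x-x^+)$, all the $L_{ij}$, and hence all the $\nu^0$ are $O(\delta^{3/2}\|v\|)$. By (19):

- In a switch of the current phase, $\nu'=\nu''=0$.
- In any other switch, $\max(\nu',\nu'')\ge\delta\|v\|/\beta$, and therefore $\nu^0=0$.

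After one such step, we have $\|\mu\|=O(\delta^4\|v\|)$, and $\mu^0=0$ in the switches of the current phase, since these had $\nu^0=0$ one step earlier. From then on, the main forms of the current phase satisfy exactly

$$(3+\theta)\nu^0=(L_{ij})_+ . \tag{25}$$

*The clock.* In every switch, $\nu'=\frac12(-\delta s_1u_1)_++O(\delta^8\|v\|)$, and similarly for $\nu''$. Each sign of $s_1$, and each sign of $s_2$, occurs in $2N$ switches. These terms therefore contribute $N\delta^2u$ to (17), up to the stated error, and cancel the term $-N\delta^2u$. We obtain

$$v^+=\nabla p(u)+\big(\delta^6(u_1)_+-\delta^2R,\ 0\big)+O(\delta^8\|v\|), \tag{26}$$

where

$$R=k_0\sum_{i=0}^nw_i(d_i'-\delta^2w_iu_1)_+\ \text{ in phase 1},\qquad R=0\ \text{ in the other phases}.$$

Since $u_1<0$ in phases 2 and 4, (C2) shows that these phases produce $v=a(1,\mp\eta)+O(\delta^8a)$, where $a=v_1>0$.

In phases 1 and 3, put $E=\delta^6u_1-\delta^2R$. Comparing (26) with (11) and using (C2), we find

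$$v^+=T(v)+\big((1+g_1)E,\,0\big)+O(\delta^8a),\qquad u_1=(1+O(\delta))\,\rho(1+g_1)a .$$

One step later, the first component of the clock is $\Gamma a-\chi(1+g_1)E+O(\delta^8a)$. Let $a_j$ and $R_j$ be the values of $a$ and $R$ at the $j$th occurrence of phase 1. Combining the two halves of a period gives

$$a_{j+1}=(\Gamma^2-\delta^6\beta_j)\,a_j+\delta^2\beta_j'R_j,\qquad \beta_j,\beta_j'\in[1/\beta,\beta]. \tag{27}$$

*The register.* Suppose first that $\theta=0$ in (25). By (13) and (18), the update in phase $i$ is $x^+=\nabla_dp_i$, with $x=x^++d/\rho$. Put $\varphi(s)=\rho s/(1+(\rho-1)s)$. Solving coordinatewise in phase 1, we get

$$x^+=\big(\varphi(-K)\min(x'_+,bw),\ 0\big),\qquad b=(1/\rho-k_0)\delta^2u_1>0 .$$

In the other phases, $x^+=\varphi(M_i)x$.

The eigenvalues of $M_2$ and $M_4$ belong to $\{0,\pm t\}$. Hence $\varphi(M_i)$, for $i=2,4$, is the sum of $\psi M_i/t$ and a block diagonal matrix, where

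$$\psi=\frac{\varphi(t)-\varphi(-t)}2=\frac{\rho t}{1-(\rho-1)^2t^2}.$$

Also $\varphi(t/2)=\varphi(t)\kappa(\rho)/2$, so $\varphi(M_3)$ is $\varphi(t)$ times the block diagonal matrix with blocks $0$ and $V_0\Lambda_\rho V_0^T$. Multiplying these matrices and using (8), we see that one period replaces $x'$ by

$$\gamma(\rho)\,\Lambda_\rho\widehat W\min(x'_+,bw). \tag{28}$$

The new $x''$ is a bounded multiple of $V_0$ times (28).

Let $\xi(x)$ consist of the components $1,\dots,n$ of $x'_+$. Since the sensor column of $\widehat W$ vanishes, (28) says that $\xi(x)$ follows a clipped orbit. Moreover, the whole register after one period has norm at most $\beta\|\xi(x)\|_w$.

For general $\theta$, the map $d\mapsto x$ is still strongly monotone and vanishes at $d=0$. Thus $\|d\|\le\beta\|x\|$ and $R\le\beta\|x\|$. The main forms of the current phase have $(L_{ij})_+=O(\|d\|)$. Each step therefore differs from the step with $\theta=0$ and the same $b$ by

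$$O\big(\delta^8|\rho-1|\,\|x\|\big). \tag{29}$$

**Part 5 (Conclusion).** Suppose that $\rho\in\mathcal I$ and $\rho\le1+\omega$. Suppose also that either $\rho\ne1$, or all orbits of (7) tend to zero. By Part 3, it suffices to show that locked orbits satisfying (24) tend to zero.

If $\rho=1$, then $\theta=0$, and the register tends to zero by (N2). If $\rho\ne1$, define

$$G(x)=\max\{\|\xi(x)\|_w,\ \|x\|/\beta_*\}.$$

For a sufficiently large constant $\beta_*$, (N1) and the bound following (28) show that $J$ periods with $\theta=0$ multiply $G$ by at most $1-|\rho-1|$. These steps are Lipschitz continuous uniformly in $b$. By (29), the actual $J$ periods therefore multiply $G$ by at most

$$1-|\rho-1|+\beta\delta^8|\rho-1|<1 .$$

Again the register tends to zero.

In both cases $R_j\to0$. Since $\Gamma^2\le1+\beta\delta^7$, (27) gives $a_{j+1}\le(1-\delta^6/\beta)a_j+\beta R_j$. Thus $a_j\to0$, and the orbit tends to zero. This proves (b) and one direction of (c).

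For the other direction, let $\rho=1$ and take the sequence $\xi_j$ in (N3). Define

$$\hat b_j=(1-k_0)(1+g_1)\delta^2a_j,$$

so that the level $b$ in period $j$ is $b_j=(1+O(\delta))\hat b_j$. Start from

$$\mu=0,\qquad v=a_0v^1,\qquad x'=(\eta,\xi_0),\qquad x''=0,$$

where $a_0$ is chosen so that $\hat b_0=2$. Then $D_0=O(\delta^2a_0)$, so time $0$ is locked, and (24) holds because $\Gamma=1$. Since $\mu=0$, the formulas of Part 4 apply from the first step.

We claim that $\hat b_j\in[3/2,5]$ for all $j$. As long as this holds, $b_j>1$, so only the sensor is clipped. The register then follows $\xi_j$, the sensor retains the value $\eta=3w_0$, and

$$R_j=k_0w_0^2(3-b_j)_+ .$$

If $\hat b_j\le2$, then $\delta^2R_j\ge\delta^4a_j/\beta$, and (27) gives $a_{j+1}>a_j$. If $\hat b_j\ge4$, then $R_j=0$ and $a_{j+1}<a_j$. In every case $a_{j+1}/a_j=1+O(\delta)$. The claim follows by induction. The orbit is thus bounded and bounded away from zero, so $\rho=1$ is not admissible.

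Finally, let $\rho=1+\eta^4$ and start from $v=v^1$, $x=0$, $\mu=0$. This time is locked, and $\Gamma>1$. For small $\delta$, (27) gives $a_j\to\infty$. Hence $\sigma_*\le1+\eta^4\le1+\varepsilon$, which completes (a) and the proof of Theorem 1. $\square$

## 3. Stability for the planar system

**Proof of Lemma 3:** In this section the constants in $O(\cdot)$ are absolute. Define

$$\begin{gathered}k_1=\tfrac12+\eta,\qquad\alpha=\frac\eta{2k_1},\qquad h_2=k_1+\frac{\eta^2}2,\qquad k_2=\frac{1/\eta-1+h_2}2-k_1,\\ h_+=1-\frac1{2-2\eta^2+\eta^3},\qquad h_-=\tfrac12+k_1\alpha^2 .\end{gathered}$$

Expanding in $\eta$ gives

$$h_+=\tfrac12-\tfrac12\eta^2+\tfrac14\eta^3+O(\eta^4),\qquad h_++h_-=1-\tfrac34\eta^3+O(\eta^4).$$

For $\rho\in\mathcal I$ and $\sigma=1/\rho$, it follows that

$$2h_+<\sigma,\qquad h_++h_-<\sigma. \tag{30}$$

For $s>0$, let

$$P_s(u)=(su_1+u_2)_+^2+(su_1-u_2)_+^2-2(su_1)_+^2 .$$

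If $u_1\le0$, then $P_s=(|u_2|-s|u_1|)_+^2$. If $u_1\ge0$, then $P_s\ge u_2^2$, and $P_s=2u_2^2$ when $|u_2|\le su_1$. We take

$$2p(u)=-h_+(u_1)_+^2-h_-(-u_1)_+^2-h_2u_2^2+k_1P_\alpha(u)+k_2P_{3\eta}(u). \tag{31}$$

Put $h_1=h_++2k_1\alpha^2+18k_2\eta^2=\frac12+9\eta+O(\eta^2)$. Then (31) can be rewritten as

$$2p=-h_1u_1^2-h_2u_2^2+(h_1-h_-)(-u_1)_+^2+\sum_\pm\Big[k_1(\alpha u_1\pm u_2)_+^2+k_2(3\eta u_1\pm u_2)_+^2\Big].$$

The weights $h_1-h_-$, $k_1$ and $k_2$ are positive rationals, hence sums of rational squares. So $p$ has the form (10). In particular, $u\mapsto\nabla p(u)+\sigma u$ is a homeomorphism of the plane.

We use the following cones, on each of which $p$ is quadratic.

| Cone | Definition | $2p(u)$ |
|---|---|---|
| $\mathcal C_+$ | $\lvert u_2\rvert\le\alpha u_1$ | $-h_+u_1^2+(1/\eta-1)u_2^2$ |
| $\mathcal C_-$ | $\lvert u_2\rvert\le-\alpha u_1$ | $-h_-u_1^2-h_2u_2^2$ |
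| $\mathcal S_\pm$ | $-\alpha u_1\le\pm u_2\le-3\eta u_1$ | $-\frac12(u_1\mp\eta u_2)^2$ |

*(C1) and (C2).* Put

$$g_1=\frac{h_+}{\sigma-h_+},\qquad g_2=\frac{1/\eta-1}{\sigma+1/\eta-1},\qquad\chi=\frac1{2\sigma-1-\eta^2},\qquad\Gamma=\chi(g_1+\eta^2g_2).$$

Each of $g_1,g_2,\chi$ increases with $\rho$. At $\rho=1$ they equal $1-2\eta^2+\eta^3$, $1-\eta$ and $1/(1-\eta^2)$, so $\Gamma(1)=1$.

If $|v_2|\le\eta v_1$ and $v\neq0$, the formula on $\mathcal C_+$ gives

$$u=\Big(\frac{v_1}{\sigma-h_+},\ \frac{v_2}{\sigma+1/\eta-1}\Big).$$

This vector has slope $O(\eta^2)$, so it does lie in the interior of $\mathcal C_+$. Thus $T(v)=(-g_1v_1,g_2v_2)$, and $v^2=(-g_1,\eta g_2)$.

The formula on $\mathcal S_+$ gives $T(v)=-\chi(v^Tv^3)v^3$. At $v=v^2$ it yields $T(v^2)=\Gamma v^3$ and

$$u=\rho\big(-(g_1+\Gamma),\ \eta(g_2+\Gamma)\big).$$

On $\mathcal I$ we have $g_1\le1$ by (30), while $g_1,\Gamma=1+O(\eta)$ and $g_2=1-\eta+O(\eta^2)$. Hence

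$$\alpha<\eta\big(1-\tfrac12\eta+O(\eta^2)\big)\le\frac{u_2}{-u_1}<3\eta .$$

So this $u$ does lie in the interior of $\mathcal S_+$. Reflection in the first axis gives the statements for $v^3$ and $v^4$.

*(C3).* Let $\mathcal N=\mathcal C_-\cup\mathcal S_+\cup\mathcal S_-$. By (11) and homogeneity,

$$\|v\|^2-\|T(v)\|^2=\sigma\big(4p(u)+\sigma\|u\|^2\big). \tag{32}$$

If $u_1\ge0$, then $4p\ge-2h_+u_1^2-\eta^2u_2^2$. If $u_1\le0$ and $|u_2|\ge3\eta|u_1|$, then

$$4p\ge-(|u_1|+\eta|u_2|)^2\ge-u_1^2-(\tfrac23+\eta^2)u_2^2,$$

and $(\sigma-1)u_1^2\ge-\eta^4u_1^2\ge-\eta^2u_2^2/9$. In both cases, (32) is positive for $u\ne0$. By compactness, each step with $u\notin\mathcal N$ reduces $\|v\|$ by a factor that is less than one, uniformly on $\mathcal I$.

A step with $u\in\mathcal S_\pm$ produces a nonnegative multiple of $(1,\mp\eta)$. This point belongs to $\mathcal R$, and the orbit then stays in $\mathcal R$.

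A step with $u\in\mathcal C_-$ produces a point with $|v_2|\le\eta v_1$, because $h_2\alpha=\eta h_-$. The next step has $u\in\mathcal C_+$ and produces a point in the convex cone spanned by $v^2$ and $v^4$. The homeomorphism $u\mapsto v$ is positively homogeneous and preserves the negative first axis. The preimage of that cone is therefore the sector around this axis bounded by the preimages of $v^2$ and $v^4$, and this sector lies in $\mathcal N$.

It follows that an orbit which avoids $\mathcal S_\pm$ first contracts outside $\mathcal N$, and afterwards, if it enters $\mathcal N$, alternates between $\mathcal C_-$ and $\mathcal C_+$. During the alternation $|v_2|\le|v_1|$, and every two steps multiply $v_1$ by

$$\frac{h_+h_-}{(\sigma-h_+)(\sigma-h_-)},$$

which is less than one by (30). Thus an orbit decays at a uniform geometric rate for as long as it avoids $\mathcal S_\pm$. Since $T$ is Lipschitz continuous uniformly on $\mathcal I$, (C3) holds for $m$ sufficiently large. $\square$

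## Appendix: A rectifier network

**Proof of Lemma 2:** Since $S$ has spectral radius less than one, a rational solution of the Lyapunov equation for $S$ yields a rational $r_0>0$ such that every orbit of (7) that meets $\{\|Y\|_1<r_0\}$ tends to zero.

We first build a network without regard to its Euclidean norm. Its variables are the nonnegative scalars $U,U',U'',E,H$ and the nonnegative vectors $X,Z,P,P'\in\mathbf R^s$. With the abbreviation $Y=2X-Ue$, define a map $F_\kappa$ by

$$\begin{aligned}U&\leftarrow(U-H-200\,l\,E)_+, & U'&\leftarrow U/2,\qquad U''\leftarrow\kappa U/2,\\ E&\leftarrow(U''-U')_+, & H&\leftarrow\big(U-e^T(P+P')/(\tau r_0)\big)_+,\\ X&\leftarrow(Ue-Z/\tau)_+, & Z&\leftarrow\tfrac\tau2(Ue-SY)_+,\\ P&\leftarrow\tau Y_+, & P'&\leftarrow\tau(-Y)_+ .\end{aligned}$$

The integer $l$ is chosen below. The rational $\tau>0$ is so small that the absolute values of the coefficients in each row for $Z$, $P$ and $P'$ sum to at most one. Give $U$ the index $1$ and $U''$ the index $2$. Then $F_{\kappa(\rho)}(\xi)=(\Lambda_\rho W_0\xi)_+$ for a rational matrix $W_0$ that is independent of $\rho$.

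For $0<\kappa\le3/2$, the positive coefficients in every row sum to at most one. Hence a sequence

$$\xi_{j+1}=F_\kappa(\min(\xi_j,b_je)) \tag{33}$$

satisfies

$$\|\xi_{j+1}\|_\infty\le\min(\|\xi_j\|_\infty,b_j). \tag{34}$$

Moreover, $U_j$ is nonincreasing, and the equations show directly that

$$\|\xi_{j+2}\|_\infty\le U_j. \tag{35}$$

*The case $\kappa>1$.* Normalize $\|\xi_0\|_\infty=1$. If one of $b_0,\dots,b_4$ is at most $3/4$, then $\|\xi_5\|_\infty\le3/4$ by (34). Otherwise $U_1'$, $U_1''$ and $E_2$ are not clipped. With $\bar U=\min(U_0,b_0)$, we then have $E_2=(\kappa-1)\bar U/2$ and $U_2\le\bar U$. Therefore $U_3\le(1-100l(\kappa-1))_+\bar U$. By (35), in either case

$$\|\xi_5\|_\infty\le\max\{3/4,\ 1-100l(\kappa-1)\}\,\|\xi_0\|_\infty. \tag{36}$$

*The case $\kappa=1$.* Along an unclipped orbit with $U\equiv1$, the equations give

$$Y_{j+2}=\operatorname{sat}(SY_j),\qquad H_{j+2}=(1-\|Y_j\|_1/r_0)_+ . \tag{37}$$

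Suppose that all orbits of (7) tend to zero, and consider a sequence (33). By (34), the amount removed by clipping at step $j$ is at most $\|\xi_j\|_\infty-\|\xi_{j+1}\|_\infty$, which tends to zero. Hence each limit point of the sequence starts an unclipped orbit along which $U$ is constantly equal to $\lim U_j$. If this limit were positive, we could normalize it to one, and $H$ would vanish along that orbit. By (37), this would give an orbit of (7) with $\|Y_j\|_1\ge r_0$ for all $j$, a contradiction. So $U_j\to0$, and $\xi_j\to0$ by (35).

Suppose instead that some orbit $Y_j$ of (7) does not tend to zero. After discarding its first term, it lies in the cube and satisfies $\|Y_j\|_1\ge r_0$ for all $j$. Put

$$U=1,\quad U'=U''=\tfrac12,\quad E=H=0,\quad X_{2j}=X_{2j+1}=(Y_j+e)/2,$$

and define $Z,P,P'$ at positive times by their equations. From time $1$ onward, this is an orbit of $F_1$ with $U\equiv1$ and all components in $[0,1]$.

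*Reduction of the norm.* Since $\|W_0\|$ grows at most linearly with $l$, we can choose $l\ge2$ with $\|W_0\|\le(1+\eta)^l$. Let $W$ act on $l$ blocks $\xi^0,\dots,\xi^{l-1}$ by

$$(W\xi)^0=(1+\eta)^{1-l}W_0\xi^{l-1},\qquad(W\xi)^i=(1+\eta)\xi^{i-1}\quad(1\le i<l).$$

Then $\|W\|\le1+\eta$. Let $w$ equal $(1+\eta)^ie$ on block $i$, and let the indices $1$ and $2$ refer to $U$ and $U''$ in block $0$.

Given a clipped orbit (9), divide block $i$ at time $j$ by $\gamma^j(1+\eta)^i$. The rescaled blocks circulate without interacting. Each is clipped at every step and is acted on by $F_\kappa$ once every $l$ steps. Successive clippings combine into a single one, so the orbit decomposes into $l$ sequences of the form (33). This proves (N2). Filling every block with a suitably scaled copy of the initial point of the orbit constructed above proves (N3).

Finally, take $J=5l$. If $\rho<1$, then (34) gives

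$$\|\xi_J\|_w\le\gamma^J\|\xi_0\|_w\le\big(1-3(1-\rho)\big)\|\xi_0\|_w .$$

If $\rho>1$, then (36) and the bounds on $\gamma'$ and $\kappa'$ give

$$\|\xi_J\|_w\le\big(1+5(\rho-1)\big)^{5l}\max\{3/4,\ 1-33l(\rho-1)\}\,\|\xi_0\|_w .$$

For $\rho$ near $1$, the factor on the right is a polynomial in $\rho$ with value $1$ and derivative $-8l$ at $\rho=1$. It is therefore at most $1-(\rho-1)$ on an interval $(1,1+\omega_0]$ with $\omega_0$ computable. This proves (N1). $\square$

## References

1. D.P. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press: New York, 1982.
2. V.D. Blondel, O. Bournez, P. Koiran, and J.N. Tsitsiklis, "The stability of saturated linear dynamical systems is undecidable," *J. Comput. System Sci.*, vol. 62, pp. 442–462, 2001.
3. V. Chatziafratis, T. Roughgarden, and J.R. Wang, "On the computational power of online gradient descent," in *Proc. Conference on Learning Theory*, 2019.
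4. J. Fearnley, P.W. Goldberg, A. Hollender, and R. Savani, "The complexity of computing KKT solutions of quadratic programs," in *Proc. ACM Symposium on Theory of Computing*, 2024.
5. D. Fernández and M. Solodov, "Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems," *Math. Programming*, vol. 125, pp. 47–73, 2010.
6. D. Fernández and M.V. Solodov, "Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition," *SIAM J. Optim.*, vol. 22, pp. 384–407, 2012.
7. W.W. Hager, "Stabilized sequential quadratic programming," *Comput. Optim. Appl.*, vol. 12, pp. 253–273, 1999.
8. N.T.V. Hang and E. Sarabi, "Stabilized SQP method for convex piecewise linear-quadratic composite optimization problems," arXiv:2610.13741, 2026.
9. P.K. Hooper, "The undecidability of the Turing machine immortality problem," *J. Symbolic Logic*, vol. 31, pp. 219–234, 1966.
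10. A.F. Izmailov and M.V. Solodov, "Stabilized SQP revisited," *Math. Programming*, vol. 133, pp. 93–120, 2012.
11. P. Orponen, "The computational power of discrete Hopfield nets with hidden units," *Neural Computation*, vol. 8, pp. 403–415, 1996.
12. T. Pennanen, "Local convergence of the proximal point algorithm and multiplier methods without monotonicity," *Math. Oper. Res.*, vol. 27, pp. 170–191, 2002.
13. S.J. Wright, "Superlinear convergence of a stabilized SQP method to a degenerate solution," *Comput. Optim. Appl.*, vol. 11, pp. 253–275, 1998.
14. Y. Wu, Y. Wang, and Y. Hu, "On primal superlinear convergence of stabilized sequential quadratic programming," arXiv:2611.36313, 2026.
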